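\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\sT}{{\mathsf T}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cW}{\mathcal W}
\newcommand{\He}{\mathrm{He}}
\newcommand{\h}{\mathrm h}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\normal}{\mathsf N}

\title{A Sharp Threshold for Learning Generic Multi-Index Models by Gradient Methods, Far Above the Information-Theoretic Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

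\begin{document}
\maketitle

\begin{abstract}
A neural network can learn a generic polynomial of a fixed number $r$ of hidden directions in $\R^d$ from $d^{1+o(1)}$ Gaussian samples, which is close to the information-theoretic limit. We determine what happens when $r$ grows. Let the link be a uniformly random polynomial of degree at most $p\ge4$, let the labels carry Gaussian noise of variance $\sigma^2>0$, and let $r\to\infty$ with $r^{p-1}=o(d)$. Exhaustive search learns the target once $n\gg dr$. We prove that gradient-based learning has an all-or-nothing transition at
\[
n_*=\frac{(1+\sigma^2)^2}{2p^2}\,d\,r^2 .
\]
With $(1+\epsilon)n_*$ samples, a network trained layer-wise for $O(\log d)$ steps reaches test error $O(1/r)$. With $(1-\epsilon)n_*$ samples, no training method does asymptotically better than predicting zero, as long as the first-layer width times the number of steps is $o(d/(r^{3/2}\log^2d))$. The lower bound is unconditional. It allows any depth, loss and optimizer, and it holds even if the link is known. We also compute the threshold of the first training stage for every loss with bounded derivative. For symmetric losses, such as the Huber and $\ell^1$ losses, that stage recovers nothing when $d\ll n\ll dr^{p-1}$.
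\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

The Gaussian multi-index model $f^*(x)=g(Ux)$, with $U\in\R^{r\times d}$, is the standard test of whether gradient training finds useful features. Zhang, Wang, Fu and Lee \cite{ZWFL} showed that a two-layer network passes this test with $d^{1+o(1)}$ samples when $g$ is a generic polynomial. Near initialization, the first layer runs a power iteration on the matrix $\frac1n\sum_i\ell'(0,y_i)x_ix_i^\sT$, so the loss $\ell$ acts as a preprocessing of the labels. Since any method needs order $d$ samples, they conclude that networks learn generic targets almost as efficiently as information theory permits.

That conclusion treats $r$ as a constant. So do the classification of links by their generative leap exponent \cite{DLB} and the known sharp thresholds for weak recovery \cite{TDD,KZM,DDM}. But the reason to pass from single-index to multi-index models is that useful representations have many features. The model has about $dr$ parameters, and the results above do not say how the sample size compares with that number. A growing $r$ also lets us take the word ``generic'' literally, by drawing the link at random.
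\begin{center}
\emph{How many samples does a network trained by gradients need to learn a \textbf{typical} polynomial of many hidden features? Is it still close to the information-theoretic limit?}
\end{center}

\subsection{Main contributions}

We answer the first question up to a factor $1+o(1)$, for training methods within a budget on width and steps. The answer to the second is no. Theorem~\ref{thm:main} shows that the threshold is $n_*=(1+\sigma^2)^2dr^2/(2p^2)$, which exceeds the information-theoretic requirement by a factor of order $r$. At $n_*$ the best achievable test error drops from $1-o(1)$ to $O(1/r)$.

The upper bound is end-to-end and uses no knowledge of the link. It starts with the power iteration of \cite{ZWFL}, which just above $n_*$ gives only a small correlation with $U$. One further gradient step on the first layer then recovers the subspace.

The lower bound covers every algorithm that reads the input matrix $X$ through products $Xw$ and $X^\sT v$, which is how forward and backward passes read it. When $r=d^{o(1)}$, it allows $d^{1-o(1)}$ adaptive products and unlimited computation between them.

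Theorem~\ref{thm:loss} makes the role of the loss quantitative. The first stage succeeds at $n_*/\beta^2$ samples, where $\beta$ measures the correlation of $\ell'(0,y)$ with $y^2-\E y^2$. The Huber, pseudo-Huber and $\ell^1$ losses all have $\beta=0$. An asymmetric loss improves on them by a factor of order at least $r^{p-3}$.

\subsection{Related works}

\paragraph{A fixed number of features.}
Polynomials of $O(1)$ directions can be learned efficiently from nearly $d$ samples \cite{CM,DLB}. For networks, see \cite{DLS,LOSW,ZWFL}. Sharp thresholds for weak recovery by spectral methods and message passing are known for $r=1$ \cite{MM,LL} and for fixed $r$ \cite{TDD,KZM,DDM}. Montanari and Wang \cite{MW} derive a related threshold from the Hessian along gradient descent. The idea of optimizing a label transformation comes from this line of work. The growth of $r$ and the randomness of the link are what make our threshold explicit, and what turn it into a threshold for learning the whole target.

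\paragraph{Many features.}
Growing $r$ has mostly been studied for additive or quadratic links \cite{OSSW,RL,BEVW}. Ren and Lee \cite{RL} use second-order terms to find the subspace before using higher-order terms, and our algorithm follows the same order. The closest precedent for our gap is the committee machine. There Aubin et al.\ \cite{AMB} predicted from state evolution that message passing needs unboundedly more samples than the Bayes estimator as the number of hidden units grows. Large gaps for such separable links are studied further in \cite{DKLM}. We know of no earlier threshold for typical polynomial links of growing rank.

\paragraph{Lower bounds for gradient methods.}
Celentano, Montanari and Wu \cite{CMW} bound the error of first-order methods with coordinatewise updates and a constant number of iterations. This does not suffice here, since the algorithm that attains the threshold runs for $\log d$ steps. Barzilai and Shamir \cite{BS} prove lower bounds for standard SGD. Our change of measure, truncated to the event that the queries have small overlap with $U$, follows the work of Simchowitz, El Alaoui and Recht on PCA \cite{SER}. Rotation invariance was used to simulate adaptive matrix--vector algorithms in \cite{CDL}.

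\subsection{Notations}

Limits are taken as $d\to\infty$, and w.h.p.\ means with probability $1-o(1)$. The constants $c,C$ and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $d$, $r$ or $n$. The norms $\|\cdot\|_{L^k}$ refer to the standard Gaussian measure. We write $\h_\alpha$ for the orthonormal Hermite polynomials. The Hermite tensors $\He_j$ are normalized so that $\E\langle S,\He_j(z)\rangle^2=\|S\|_F^2$ for symmetric $S$. In particular $\He_2(z)=(zz^\sT-I)/\sqrt2$. For a tensor $S$, the norm $\|S\|_\op$ is the supremum of $\langle S,e_1\otimes\dots\otimes e_j\rangle$ over unit vectors $e_1,\dots,e_j$. The least singular value of a matrix is $s_{\min}$, and $P_V$ is the projector onto $V$. The standard facts (F1)--(F6) are listed in Appendix~\ref{app:background}.

\section{Problem setup}

Fix an integer $p\ge4$ and a noise level $\sigma>0$. We observe $n$ independent samples
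\[
x_i\sim\normal(0,I_d),\qquad y_i=f^*(x_i)+\sigma\varepsilon_i,\qquad f^*(x)=g(Ux),\qquad \varepsilon_i\sim\normal(0,1).
\]
The matrix $U\in\R^{r\times d}$ is uniformly random with orthonormal rows, and $X\in\R^{n\times d}$ has rows $x_i$. The test error of a predictor is $\cR(\hat f)=\|\hat f-f^*\|_{L^2}^2$.

\begin{assumption}\label{ass:link}
The link is $g=\sum_{|\alpha|\le p}\sqrt{\omega_{|\alpha|}}\,A_\alpha\h_\alpha$, where the $A_\alpha$ are independent standard Gaussians. The variances $\omega_k$ satisfy
\[
\E\|g\|_{L^2}^2=1,\qquad \E\|\nabla g\|_{L^2}^2\to\bar p,\qquad \omega:=\max_k\omega_k=O(r^{-4}).
\]
\end{assumption}

\begin{assumption}\label{ass:growth}
We have $r\to\infty$ and $r^{p-1}=o(d)$. In particular $r^3=o(d)$.
\end{assumption}

The zero predictor has expected test error $1$. We set
\begin{equation}\label{eq:nstar}
s^2=1+\sigma^2,\qquad \cI=\frac{2\bar p^{\,2}}{s^4},\qquad n_*=\frac{dr^2}{\cI}.
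\end{equation}

\begin{definition}\label{def:learner}
A \emph{gradient-based learner with budget $Q$} is a measurable, possibly randomized procedure that sees all the labels and accesses $X$ through at most $Q$ adaptively chosen queries. A \emph{forward} query $w\in\R^d$ returns $Xw$. A \emph{backward} query $v\in\R^n$ returns $X^\sT v$. The learner may output any function $\hat f$.
\end{definition}

\subsection{Discussion of assumptions}

The main example is the \emph{uniform link}, for which $\omega_k=\binom{r+p}{p}^{-1}$ for every $k$. Then $g/\|g\|_{L^2}$ is uniform on the unit sphere of polynomials of degree at most $p$, and $\bar p=p$. Assumption~\ref{ass:link} also covers any fixed mixture of degrees between $4$ and $p$, with $\bar p$ the mean degree. Assumption~\ref{ass:growth} says that the $\Theta(r^p)$ coefficients of the link are fewer than the $dr$ entries of $U$. The rank may grow arbitrarily slowly.

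Consider any network $x\mapsto F_\theta(Wx)$ whose first layer $W$ has $m$ rows. A forward pass computes $XW^\sT$. The gradient in $\theta$ is a function of that matrix and the labels, and the gradient in $W$ takes $m$ backward queries. So $T$ training steps have budget $2mT$. Definition~\ref{def:learner} puts no condition on $F_\theta$, the loss, the mini-batches or the reuse of data. It also allows any processing of the gradients, such as momentum, Adam or orthogonalization.

\subsection{Training algorithm}

For the upper bound we use a network with a linear first layer and a polynomial head,
\[
f_{W,a}(x)=\sum_{|\alpha|\le p}a_\alpha\h_\alpha(Wx).
\]
Split the data into a set $\cD_1$ of size $n_1$ and sets $\cD_2,\cD_3,\cD_4$ of size $n_2$. Let $\widehat{\mathcal L}_k(W,a)$ be the mean of $\frac12(y-f_{W,a}(x))^2$ over $\cD_k$. For a bounded function $\cT:\R\to\R$, let
\[
\widehat\Sigma=\frac1{n_1}\sum_{i\in\cD_1}\cT(y_i)(x_ix_i^\sT-I).
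\]

\begin{algorithm}[H]
\caption{Layer-wise training}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $W_0\in\R^{r\times d}$ uniformly with orthonormal rows, and set $W\gets W_0$.
\STATE \textbf{First stage.} Repeat $T_1$ times: $W\gets W\widehat\Sigma$. Then orthonormalize the rows of $W$.
\STATE \textbf{Second stage.} Fit the head by one gradient step: $a\gets-\nabla_a\widehat{\mathcal L}_2(W,0)$.
\STATE Compute the first-layer gradient $\Delta\gets-\nabla_W\widehat{\mathcal L}_3(W,a)$.
\STATE Let the rows of $W_+$ be an orthonormal basis for the span of the rows of $W$ and $\Delta$.
\STATE Fit a new head: $a_+\gets-\nabla_a\widehat{\mathcal L}_4(W_+,0)$.
\RETURN $\hat f=f_{W_+,a_+}$.
\end{algorithmic}
\end{algorithm}

The first stage is gradient descent, with unit step and unit weight decay, on the mean of $-\frac12\cT(y)(\|Wx\|^2-\|W\|_F^2)$. With $\cT(y)=-\ell'(0,y)$, it is a centered form of the power iteration that \cite{ZWFL} derive for a loss $\ell$ at small initialization. The algorithm has budget at most $2rT_1+5r$.

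\section{Main results}

Assumptions~\ref{ass:link} and~\ref{ass:growth} are in force throughout.

\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $n\le(1-\epsilon)n_*$, then every gradient-based learner with budget $Q=o\big(d/(r^{3/2}\log^2d)\big)$ has $\E\,\cR(\hat f)\ge1-o(1)$. This holds even if the learner is given $g$.
\item[(b)] If $n\ge(1+\epsilon)n_*$, then Algorithm~\ref{alg}, with suitable $\cT,n_1,n_2$ and $T_1=O(\log d)$, has $\cR(\hat f)=O_\P(1/r)$.
\end{enumerate}
\end{theorem}

The budget $O(r\log d)$ used in (b) lies within the range covered by (a), so the two parts concern the same class of learners. Near the threshold, the error $1/r$ in (b) has the order of the parametric rate $dr/n$. The obstruction in (a) is not statistical.

\begin{proposition}\label{prop:it}
If $n/(dr)\to\infty$, there is an estimator, not given $g$, with $\cR(\hat f)\to0$ in probability.
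\end{proposition}

Our second theorem describes each choice of $\cT$. Let $Y\sim\normal(0,s^2)$, and set
\[
\tau^2=\E\,\cT(Y)^2,\qquad \beta=\beta(\cT)=\frac{\E[\cT(Y)\,\h_2(Y/s)]}{\tau}\in[-1,1].
\]

\begin{theorem}\label{thm:loss}
Fix a bounded measurable $\cT$ with $\tau>0$, and let $W$ be the output of the first stage.
\begin{enumerate}
\item[(a)] Suppose $n_1/n_*\to\alpha<\infty$ with $\alpha\beta^2>1$, and $T_1\ge C\log d$. Then $s_{\min}(WU^\sT)\ge c$ w.h.p. If also $n_2\asymp n_*$, then $\cR(\hat f)=O_\P(1/r)$.
\item[(b)] Suppose $n_1/n_*\to\alpha\in(0,\infty)$ with $\alpha\beta^2<1$. Then $\|WU^\sT\|_\op\to0$ in probability, for any choice of $T_1$.
\item[(c)] If $\cT$ is odd, the conclusion of (b) holds whenever $d\ll n_1\ll d/(r\omega)$. For the uniform link this range is $d\ll n_1\ll dr^{p-1}$.
\end{enumerate}
\end{theorem}

\section{Outline of the proof}

\subsection{Large labels stretch the hidden subspace}

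Take the uniform link and write $z=Ux$. Its linear and quadratic parts are nonzero, but they are too small to be useful. The useful signal comes from the size of the label. For fixed $z$, averaging over the link makes $y$ Gaussian with variance close to $\sigma^2+(\|z\|^2/r)^p$. A large label is therefore weak evidence that $z$ is long:
\begin{equation}\label{eq:heur}
\E[zz^\sT-I\mid y]\approx\frac{p\,(y^2-s^2)}{s^4\,r}\,I_r .
\end{equation}
The scalar on the right has mean square $\cI/r^2$. The link has order $r^p$ independent coefficients, so a typical link deviates from this average by only about $r^{(1-p)/2}$ in operator norm. This is $o(1/r)$ when $p\ge4$. Appendix~\ref{app:link} proves these statements.

After rescaling, $\widehat\Sigma$ is then close to a Wigner matrix plus $r$ equal spikes of size $\beta\sqrt{n_1/n_*}$. They leave the bulk together when this size exceeds one. At that point the head can fit a constant fraction of the target, and the gradient through the fitted head needs only about $dr$ samples to reveal $U$. We have about $dr^2$, so the error drops at once. Appendix~\ref{app:upper} gives the details.

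\subsection{A small overlap cannot sustain itself}

Let $V$ be the span of the forward queries. A subspace chosen independently of $U$ satisfies $\|UP_V\|_F^2>\rho$ with probability about $e^{-d\rho/2}$. To pass overlap $\rho$, the learner must therefore collect a log-likelihood ratio of about $d\rho/2$ while its overlap is still at most $\rho$.

During that period, we show that all it sees can be simulated from one noisy view of each $z_i$ and $Q$ linear measurements of the unseen part of the $z_i$. The noisy views alone contribute almost nothing. The measurements contribute at most half the squared norm of the conditional mean of the unseen part, up to a small error. By \eqref{eq:heur} this is
\[
\frac n2\cdot\frac{\cI\rho}{r^2}=\frac n{n_*}\cdot\frac{d\rho}2,
\]
which is too little when $n<n_*$. Appendix~\ref{app:lower} carries this out with $\rho=r^{-1/2}$.

\subsection{Comparison with the existing approaches}

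State evolution follows the overlap one step at a time, and so does the query lower bound of \cite{SER}. Our argument bounds the information in the whole transcript at once. No error accumulates over the steps, which is why it keeps the sharp constant for polynomially many of them. On the algorithmic side, \cite{ZWFL} stop the power iteration early so that weak directions survive. Here the spikes are equal to leading order and we orthonormalize at the end, so the stopping time needs no tuning.

\section{Further discussions}

A loss $\ell(t,y)=\psi(t-y)$ with $\psi$ even and Lipschitz gives the odd function $\cT=\psi'$, so Theorem~\ref{thm:loss}(c) applies to it. This does not conflict with \cite{ZWFL}, whose constants may depend on $r$. A mild asymmetry restores the order $dr^2$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The quantile loss at level $\Phi(b)$, with output bias $bs$, gives $\cT(y)=\mathbf 1\{y>bs\}-\Phi(-b)$ and
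\[
\beta^2=\frac{b^2\phi(b)^2}{2\Phi(b)\Phi(-b)}.
\]
This is about $0.30$ at $b=1.5$.

Some limit on the budget is unavoidable in Theorem~\ref{thm:main}(a), because $d$ forward queries reveal $X$ and Proposition~\ref{prop:it} then applies. The theorem does not cover very wide networks, very long training, or general polynomial-time algorithms. The noise may be any positive constant, but we do not treat $\sigma=0$. The condition $p\ge4$ also matters. Quadratic links can be learned efficiently from order $dr$ samples \cite{CZ}. For the uniform cubic link, the fluctuations have the same order as the main term in \eqref{eq:heur}, and our proof does not apply.

\section{Conclusions}

For a typical polynomial of many features, gradient-based learning has a sharp threshold of order $dr^2$, while order $dr$ samples suffice statistically. The near-optimality of narrow networks on generic multi-index models thus depends on the number of features being small. Layer-wise training still attains the best threshold within its class, provided the loss responds to the square of the label. It remains open whether any polynomial-time algorithm succeeds below $n_*$.

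\begin{thebibliography}{99}\small
\bibitem{AGZ} G. Anderson, A. Guionnet, O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge, 2010.
\bibitem{AMB} B. Aubin, A. Maillard, J. Barbier, F. Krzakala, N. Macris, L. Zdeborov\'a. The committee machine: computational to statistical gaps in learning a two-layers neural network. NeurIPS, 2018.
\bibitem{BS} D. Barzilai, O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704.
\bibitem{BM} M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. IEEE Trans. Inf. Theory, 2011.
\bibitem{BEVW} G. Ben Arous, M. Erdogdu, N. M. Vural, D. Wu. Learning quadratic neural networks in high dimensions: SGD dynamics and scaling laws. NeurIPS, 2025.
\bibitem{BN} F. Benaych-Georges, R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Adv. Math., 2011.
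\bibitem{CZ} T. Cai, A. Zhang. ROP: matrix recovery via rank-one projections. Ann. Statist., 2015.
\bibitem{CMW} M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.
\bibitem{CM} S. Chen, R. Meka. Learning polynomials of few relevant dimensions. COLT, 2020.
\bibitem{CDL} S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.
\bibitem{DLB} A. Damian, J. D. Lee, J. Bruna. The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.
\bibitem{DLS} A. Damian, J. D. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
\bibitem{DDM} L. Defilippis, Y. Dandi, P. Mergny, F. Krzakala, B. Loureiro. Optimal spectral transitions in high-dimensional multi-index models. 2025.
\bibitem{DKLM} L. Defilippis, F. Krzakala, B. Loureiro, A. Maillard. A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.
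\bibitem{Ede} A. Edelman. Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl., 1988.
\bibitem{KZM} F. Kova\v{c}evi\'c, Y. Zhang, M. Mondelli. Spectral estimators for multi-index models: precise asymptotics and optimal weak recovery. COLT, 2025.
\bibitem{LOSW} J. D. Lee, K. Oko, T. Suzuki, D. Wu. Neural network learns low-dimensional polynomials with SGD near the information-theoretic limit. NeurIPS, 2024.
\bibitem{LL} Y. M. Lu, G. Li. Phase transitions of spectral initialization for high-dimensional non-convex estimation. Inf. Inference, 2020.
\bibitem{MM} M. Mondelli, A. Montanari. Fundamental limits of weak recovery with applications to phase retrieval. Found. Comput. Math., 2019.
\bibitem{MW} A. Montanari, Z. Wang. Phase transitions for feature learning in neural networks. arXiv:2602.01434.
\bibitem{OSSW} K. Oko, Y. Song, T. Suzuki, D. Wu. Learning sum of diverse features: computational hardness and efficient gradient-based training for ridge combinations. COLT, 2024.
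\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.
\bibitem{RL} Y. Ren, J. D. Lee. Learning orthogonal multi-index models: a fine-grained information exponent analysis. arXiv:2410.09678.
\bibitem{SER} M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
\bibitem{TDD} E. Troiani, Y. Dandi, L. Defilippis, L. Zdeborov\'a, B. Loureiro, F. Krzakala. Fundamental computational limits of weak learnability in high-dimensional multi-index models. arXiv:2405.15480.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge, 2018.
\bibitem{ZWFL} B. Zhang, Z. Wang, H. Fu, J. D. Lee. Neural networks learn generic multi-index models near information-theoretic limit. arXiv:2511.15120.
\end{thebibliography}

\appendix

\section{Statistics of a generic link}\label{app:link}

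In this appendix $z\sim\normal(0,I_r)$ and $y=g(z)+\sigma\varepsilon$. We write $\varphi$ for the density of $\normal(0,\sigma^2)$. The first lemma is used for the upper bound and the second for the lower bound.

\begin{lemma}\label{lem:spike}
For bounded measurable $\cT$, let $\Sigma_\cT=\E[\cT(y)(zz^\sT-I)\mid g]$.
\begin{enumerate}
\item[(a)] We have $\|r\Sigma_\cT-\sqrt\cI\,\beta\tau I\|_\op\to0$ and $\E[\cT(y)\mid g]\to\E\,\cT(Y)$ in probability.
\item[(b)] If $\cT$ is odd, then $\E\|\Sigma_\cT\|_\op^2\lesssim r\omega$.
\item[(c)] W.h.p.\ $\|g\|_{L^2}\le2$ and $\frac crI\preceq\E_z[\nabla g\nabla g^\sT]\preceq\frac CrI$.
\end{enumerate}
\end{lemma}

Let $\bar\nu$ be the density of $y$ averaged over the link. We give it a small Cauchy tail and define
\[
\nu_0(y)=(1-r^{-3})\bar\nu(y)+\frac{r^{-3}}{\pi(1+y^2)},\qquad t_j(y)=\E_z[\varphi(y-g(z))\He_j(z)].
\]
Thus $\varphi(y-g(z))=\sum_{j\ge0}\langle t_j(y),\He_j(z)\rangle$. Set
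\[
\Lambda_0=\int\frac{(t_0-\nu_0)^2}{\nu_0}\,dy,\qquad \Lambda_j=\int\frac{\|t_j\|_\op^2}{\nu_0}\,dy\quad(j\ge1).
\]

\begin{lemma}\label{lem:good}
W.h.p.\ the link is \emph{good}, meaning that $\|g\|_{L^2}\le2$ and
\[
\Lambda_0+\Lambda_1\lesssim r^{-2.8},\qquad 2\Lambda_2\le\frac{\cI+o(1)}{r^2},\qquad \max_{3\le j\le14}\Lambda_j\lesssim r^{-2},\qquad \sup_{j\ge1}\Lambda_j\lesssim r^3 .
\]
The constants and the $o(1)$ term are deterministic.
\end{lemma}

\subsection{Two supporting lemmas}

\begin{lemma}[Mean]\label{lem:mean}
With expectations taken over the link as well,
\[
\E\big[\E[\|z\|^2-r\mid y]^2\big]\le\cI+o(1).
\]
For bounded measurable $\cT$, we have $\E[\cT(y)(\|z\|^2-r)]\to\sqrt\cI\,\beta\tau$ and $\E\,\cT(y)\to\E\,\cT(Y)$.
\end{lemma}

\begin{proof}
Given $z$, the label has law $\normal(0,K(z))$, where $K(z)=\sigma^2+\sum_\alpha\omega_{|\alpha|}\h_\alpha(z)^2$. Mehler's formula gives
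\[
\sum_\alpha t^{|\alpha|}\h_\alpha(z)^2=(1-t^2)^{-r/2}\exp\Big(\frac{t\|z\|^2}{1+t}\Big).
\]
Put $\chi=\|z\|^2/r$ and replace $t$ by $t/r$. Comparing coefficients shows that $\sum_{|\alpha|=k}\h_\alpha(z)^2=\frac{r^k}{k!}(\chi^k+O(1/r))$. The error here is a polynomial in $\chi$ of degree at most $k$ with coefficients $O(1/r)$.

The numbers $\pi_k=\omega_k\binom{r+k-1}{k}$ sum to one and satisfy $\sum_kk\pi_k\to\bar p$. So $K=\sigma^2+\sum_k\pi_k\chi^k+O(1/r)$ in the same sense. Since $\chi\to1$, we get $K\to s^2$ and $\langle z,\nabla K\rangle\to2\bar p$ in every $L^m$ with $m<\infty$. Also $K\ge\sigma^2$.

Apply the identity $\E[(\|z\|^2-r)F(z)]=\E\langle z,\nabla F\rangle$ to the conditional density of $y$. This gives
\[
\E[\|z\|^2-r\mid y]=\E\Big[\langle z,\nabla K\rangle\frac{y^2-K}{2K^2}\;\Big|\;y\Big].
\]
By Jensen's inequality, its mean square is at most $\E[\langle z,\nabla K\rangle^2/(2K^2)]$, which tends to $\cI$.

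Under $y\sim\normal(0,K)$, the means of $\cT(y)$ and of $\cT(y)(y^2-K)/(2K^2)$ are bounded continuous functions of $K\ge\sigma^2$. Hence $\E\,\cT(y)\to\E\,\cT(Y)$, and
\[
\E[\cT(y)(\|z\|^2-r)]\to\frac{\bar p}{s^4}\E[\cT(Y)(Y^2-s^2)]=\sqrt\cI\,\beta\tau.\qedhere
\]
\end{proof}

\begin{lemma}[Fluctuations]\label{lem:fluct}
Fix $j\ge0$ and $\delta\in(0,1)$. For $F\in C^1(\R)$ with bounded derivative, the tensor $S=\E_z[F(g(z))\He_j(z)]$ satisfies
\[
\E\|S-\E S\|_\op^2\le C_{j,\delta}\,r\omega\,\big(\E_{g,z}|F'(g(z))|^{2/(1-\delta)}\big)^{1-\delta}.
\]
\end{lemma}

\begin{proof}
By (F3), it suffices to bound $\E\|S'\|_\op^2$, where $S'=\E_z[F'(g)\,\tilde g\,\He_j]$ and $\tilde g$ is an independent copy of $g$.

Fix $g$ and unit vectors $e_1,\dots,e_j$. The polynomial $\psi=\langle\He_j,e_1\otimes\dots\otimes e_j\rangle$ has $L^2$ norm at most one. The corresponding entry $\E_z[F'(g)\tilde g\psi]$ of $S'$ is a centered Gaussian. By Bessel's inequality, H\"older's inequality and (F1), its variance is at most
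\[
\omega\|F'(g)\psi\|_{L^2}^2\le C_{j,\delta}\,\omega\,\|F'(g)\|_{L^{2/(1-\delta)}}^2 .
\]
The norm $\|S'\|_\op$ is at most twice the largest absolute entry over a net of $e^{C_jr}$ tuples of unit vectors. Its mean square is therefore at most $C_jr$ times this variance bound. Average over $g$ and use Jensen's inequality.
\end{proof}

\subsection{Proof of Lemma \ref{lem:spike}}

The law of $g$ is rotation invariant, so $\E\Sigma_\cT=r^{-1}\E[\cT(y)(\|z\|^2-r)]I$. Apply Lemma~\ref{lem:fluct} to $F=\cT*\varphi$ with $j=0$ and $j=2$. It bounds the mean-square fluctuations of $\E[\cT(y)\mid g]$ and $\Sigma_\cT$ by $Cr\omega=O(r^{-3})$. Together with Lemma~\ref{lem:mean}, this proves (a). If $\cT$ is odd, then $\E\Sigma_\cT=0$, because $y$ is symmetric given $z$. This proves (b).

For (c), $\|g\|_{L^2}^2$ has mean one and variance at most $2\omega$. For a unit vector $e$, rotation invariance shows that $\|\partial_eg\|_{L^2}^2$ has the law of $\sum_\alpha\alpha_1\omega_{|\alpha|}A_\alpha^2$. This sum has mean $(\bar p+o(1))/r$ and weights $O(r^{-4})$. Note that $\bar p\ge1$. By Bernstein's inequality, the sum is within a factor $1\pm\frac14$ of its mean except with probability $2e^{-cr^3}$. A union bound over a $\frac14$-net of size $9^r$ finishes the proof. \qed

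\subsection{Proof of Lemma \ref{lem:good}}

Write $\bar t_j=\E t_j$ and take $\delta=1/60$. Since $|\varphi'|^{2/(1-\delta)}\lesssim\varphi$, Lemma~\ref{lem:fluct} gives
\[
\E\|t_j(y)-\bar t_j(y)\|_\op^2\lesssim r^{-3}\bar\nu(y)^{1-\delta}\qquad(j\le14).
\]
A sum of two positive terms exceeds any weighted geometric mean of them, so $\nu_0\gtrsim\bar\nu^{1-2\delta}\big(r^{3}(1+y^2)\big)^{-2\delta}$. Therefore
\[
\int\frac{\bar\nu^{1-\delta}}{\nu_0}\,dy\lesssim r^{6\delta}\int\bar\nu^{\delta}(1+y^2)^{2\delta}dy\lesssim r^{0.1}.
\]
The last step uses H\"older's inequality and the fact that each moment of $\bar\nu$ is bounded uniformly in $r$. By Markov's inequality, w.h.p.
\begin{equation}\label{eq:fl}
\int\frac{\|t_j-\bar t_j\|_\op^2}{\nu_0}\,dy\le r^{-2.8}\qquad(0\le j\le14).
\end{equation}

We now bound the means, using $\nu_0\ge(1-r^{-3})\bar\nu$. For $j=0$ we have $\bar t_0=\bar\nu$ and $\int(\bar\nu-\nu_0)^2/\nu_0=\int\bar\nu^2/\nu_0-1\le2r^{-3}$. For odd $j$, rotation invariance gives $\bar t_j=0$. For $j=2$,
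\[
\bar t_2(y)=\frac{\bar\nu(y)}{\sqrt2\,r}\,\E[\|z\|^2-r\mid y]\,I,
\]
so Lemma~\ref{lem:mean} gives $2\int\|\bar t_2\|_\op^2/\nu_0\le(\cI+o(1))/r^2$.

For even $j\ge4$, let $E_j$ be the symmetrization of $I^{\otimes j/2}$, scaled to have unit Frobenius norm. Then $\|E_j\|_\op^2\lesssim r^{-j/2}$. Rotation invariance gives $\bar t_j(y)=\bar\nu(y)\,\E[\langle E_j,\He_j(z)\rangle\mid y]\,E_j$. The conditional expectation has mean square at most one, so $\int\|\bar t_j\|_\op^2/\nu_0\lesssim r^{-2}$. Combining these bounds with \eqref{eq:fl} by the triangle inequality proves the claims for $j\le14$.

Finally, Bessel's inequality gives $\|t_j(y)\|_F^2\le\E_z\varphi(y-g(z))^2$ for every $j$. Since $1/\nu_0\lesssim r^3(1+y^2)$, we get $\Lambda_j\lesssim r^3(1+\|g\|_{L^2}^2)$, uniformly in $j$. \qed

\section{Proof of Theorem \ref{thm:loss} and Theorem \ref{thm:main}(b)}\label{app:upper}

\subsection{Proof roadmap}

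Let $M=\tau^{-1}\sqrt{n_1/d}\;\widehat\Sigma$. The output of the first stage has the same row space as $W_0M^{T_1}$. We use three lemmas.

\begin{lemma}[Coupling]\label{lem:couple}
If $n_1/d\to\infty$, there is a GOE matrix $\cW$, independent of $(g,U,W_0)$ and with off-diagonal variance $1/d$, such that in probability
\[
\big\|M-\tau^{-1}\sqrt{n_1/d}\;U^\sT\Sigma_\cT U-\cW\big\|_\op\to0.
\]
\end{lemma}

\begin{lemma}[Power iteration]\label{lem:power}
Suppose $\|M-\theta U^\sT U-\cW\|_\op\to0$ in probability, where $\theta$ is a constant. If $|\theta|>1$ and $T_1\ge C\log d$, then $s_{\min}(WU^\sT)\ge c$ w.h.p. If $|\theta|<1$, then $\|WU^\sT\|_\op\to0$ in probability for any $T_1$.
\end{lemma}

\begin{lemma}[Second stage]\label{lem:second}
Fix $g$ satisfying the bounds of Lemma~\ref{lem:spike}(c), and fix $U$ and $W$ with $s_{\min}(WU^\sT)\ge c$. If $n_2\asymp dr^2$, then $\cR(\hat f)=O_\P(1/r)$, uniformly over such $g,U,W$.
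\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
If $n_1/n_*\to\alpha$, Lemmas~\ref{lem:spike}(a) and~\ref{lem:couple} give the hypothesis of Lemma~\ref{lem:power} with $\theta=\beta\sqrt\alpha$. Together with Lemma~\ref{lem:second}, this proves (a) and (b). In case (c), Lemma~\ref{lem:spike}(b) gives the same hypothesis with $\theta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take $n_1=\lfloor(1+\epsilon/2)n_*\rfloor$, $n_2=\lfloor\epsilon n_*/6\rfloor$ and $\cT(y)=\min(y^2-s^2,R)$. As $R\to\infty$ we have $\beta\to1$. For a large constant $R$, Theorem~\ref{thm:loss}(a) applies.
\end{proof}

\subsection{Proof of supporting lemmas}

\begin{proof}[Proof of Lemma \ref{lem:couple}]
Choose coordinates in which $U=[I_r,0]$. The top left $r\times r$ block of $M$ has conditional mean $\tau^{-1}\sqrt{n_1/d}\,\Sigma_\cT$ given $g$. Its deviation from that mean has expected squared Frobenius norm $O(r^2/d)=o(1)$. By Bernstein's inequality, the other diagonal entries are all $O(\sqrt{\log d/d})$ w.h.p. It remains to couple the entries above the diagonal in the columns $k>r$.

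Let $S=(n_1\tau^2)^{-1}\sum_i\cT(y_i)^2x_ix_i^\sT$. Its conditional mean is $\tau^{-2}(\E[\cT^2\mid g]I+U^\sT\Sigma_{\cT^2}U)$. By (F6) and Lemma~\ref{lem:spike}(a) applied to $\cT^2$, there is a sequence $\delta_d\to0$ with $\|S-I\|_\op\le\delta_d$ w.h.p.

Let $S_k$ be the leading $(k-1)\times(k-1)$ block of $S$. Let $m_k\in\R^{k-1}$ be the part of column $k$ of $M$ above the diagonal. Condition on $g$, the labels and the first $k-1$ columns of $X$. Then $S_k$ is determined, and $m_k\sim\normal(0,S_k/d)$.

If $\|S_k-I\|_\op\le\delta_d$, put $\xi_k=\sqrt d\,S_k^{-1/2}m_k$ and $D_k=S_k^{1/2}-I$. Otherwise let $\xi_k$ be a fresh standard Gaussian vector and put $D_k=0$. In both cases $\xi_k$ is standard Gaussian given the past, so the $\xi_k$ are independent. Define $\cW$ by placing $\xi_k/\sqrt d$ above the diagonal in column $k$. Fill in the diagonal and the top left block with independent GOE entries, which contribute $o_\P(1)$ in operator norm.

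Let $E$ be the strictly upper triangular matrix with columns $D_k\xi_k/\sqrt d$. W.h.p.\ $m_k-\xi_k/\sqrt d=D_k\xi_k/\sqrt d$ for every $k>r$, so it suffices to bound $\|E\|_\op$. For unit vectors $a$ and $b$,
\[
a^\sT Eb=d^{-1/2}\sum_{k>r}b_k\langle D_ka_{<k},\xi_k\rangle .
\]
The terms are conditionally centered Gaussians with variances at most $b_k^2\delta_d^2/d$. So the sum is sub-Gaussian with variance proxy $\delta_d^2/d$. A union bound over two $\frac14$-nets gives $\|E\|_\op\lesssim\delta_d$ w.h.p.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:power}]
All statements in this proof hold w.h.p. We first locate the outliers by the usual resolvent argument \cite{BN}. Fix $\lambda>2$ and $\vartheta>0$. By Sylvester's law of inertia, the number of eigenvalues of $\vartheta U^\sT U+\cW$ above $\lambda$ equals the number of eigenvalues of $\vartheta U(\lambda-\cW)^{-1}U^\sT$ above one. The matrix $U$ is uniform and independent of $\cW$. So, given $\cW$, each entry of $U(\lambda-\cW)^{-1}U^\sT$ has variance $O(1/d)$. As $r^2=o(d)$, (F5) gives
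\[
\big\|U(\lambda-\cW)^{-1}U^\sT-m(\lambda)I\big\|_\op=o(1),\qquad m(\lambda)=\tfrac12\big(\lambda-\sqrt{\lambda^2-4}\big).
\]
Here $m(\lambda)<1$, and $m(\lambda)\to1$ as $\lambda\downarrow2$. So for $\vartheta>1$ there are $r$ eigenvalues above $2+c$, while for $\vartheta<1$ there are none above $2+o(1)$. By interlacing, all other eigenvalues lie in $[-2-o(1),2+o(1)]$. Negative $\vartheta$ is symmetric.

\emph{Case $|\theta|>1$.} We may assume $\theta>1$. Then $M$ has $r$ eigenvalues above $2+c_0$, for a constant $c_0>0$. Let $E$ be their eigenspace. Every unit $w\in E$ satisfies
\[
\theta\|Uw\|^2\ge w^\sT Mw-\|\cW\|_\op-o(1)\ge c_0/2 .
\]
The matrix $W_0$ is independent of $M$. By (F5), every unit $w$ in its row space has $\|P_Ew\|\ge d^{-2}$. For such $w$,
\[
\|P_EM^{T_1}w\|\ge(2+c_0)^{T_1}d^{-2},\qquad \|(I-P_E)M^{T_1}w\|\le(2+c_0/2)^{T_1}.
\]
When $T_1\ge C\log d$, every unit vector in the row space of $W$ is thus within $o(1)$ of $E$. Hence $s_{\min}(WU^\sT)\ge c$.

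\emph{Case $|\theta|<1$.} Fix $\vartheta\in(|\theta|,1)$ and $\delta\in(0,1)$. If a unit vector $w$ has $w^\sT Mw\ge2-\delta$, then
\[
2+o(1)\ge w^\sT(\vartheta U^\sT U+\cW)w\ge2-\delta+(\vartheta-\theta)\|Uw\|^2-o(1).
\]
So $\|Uw\|^2\lesssim\delta$. The same bound holds at the lower edge, using $-\vartheta$. Hence $U$ has norm $O(\sqrt\delta)$ on the span $E_\delta$ of the eigenvectors of $M$ with $|\lambda|\ge2-\delta$.

A constant fraction of the eigenvalues of $M$ exceed $2-\delta/2$. Since $r=o(d)$, every unit $w$ in the row space of $W_0$ therefore satisfies $\|M^{T_1}w\|\ge c_\delta(2-\delta/2)^{T_1}$. The component of $M^{T_1}w$ outside $E_\delta$ has norm at most $(2-\delta)^{T_1}$. If $T_1\to\infty$, this gives $\|WU^\sT\|_\op\lesssim\sqrt\delta$, and $\delta$ was arbitrary. If $T_1$ is bounded, then $\E_{W_0}\|UM^{T_1}W_0^\sT\|_F^2\lesssim r^2/d$, and the same lower bound on $\|M^{T_1}w\|$ gives the claim. A general sequence $T_1$ is handled by passing to subsequences.
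\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:second}]
Let $\Gamma=WU^\sT$ and $g_W(\eta)=\E[f^*(x)\mid Wx=\eta]$. Then $\nabla g_W(\eta)=\Gamma\,\E[\nabla g(Ux)\mid Wx=\eta]$. By (F2), conditioning on $Wx$ retains at least a fraction $c^p$ of the norm of any polynomial in $Ux$ of degree at most $p$. Hence
\begin{equation}\label{eq:GW}
\tfrac{c'}rI\preceq G_W:=\E[\nabla g_W\nabla g_W^\sT]\preceq\tfrac CrI .
\end{equation}

\emph{The first head.} Let $\hat g=\sum_\alpha a_\alpha\h_\alpha$ be the head from line 3. Each $a_\alpha$ is an empirical mean of $y\,\h_\alpha(Wx)$. It is unbiased for the corresponding coefficient of $g_W$, and has variance $O(1/n_2)$ by (F1). So
\[
\E\|\hat g-g_W\|_{L^2}^2\lesssim r^p/n_2=o(1/r).
\]
From now on we condition on a head with $\|\hat g-g_W\|_{L^2}^2=o(1/r)$. By (F1), the same bound holds for $\|\nabla\hat g-\nabla g_W\|_{L^2}^2$.

\emph{The mean of the gradient.} We have $\Delta=n_2^{-1}\sum_{i\in\cD_3}b_ix_i^\sT$, where $b_i=(y_i-\hat g(Wx_i))\nabla\hat g(Wx_i)$. Put $P=I-W^\sT W$. Gaussian integration by parts in the range of $P$ gives
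\[
\E[\Delta P]=FUP,\qquad F=\E[\nabla\hat g(Wx)\nabla g(Ux)^\sT].
\]
By \eqref{eq:GW} and Cauchy--Schwarz, $F\Gamma^\sT=\E[\nabla\hat g\nabla g_W^\sT]$ differs from $G_W$ by $o(1/r)$ in operator norm. Since $\|\Gamma\|_\op\le1$, we get $s_{\min}(F)\gtrsim1/r$.

\emph{The noise in the gradient.} By (F1) and \eqref{eq:GW}, $\E[b_ib_i^\sT]\preceq(C/r)I$ and $\E\|b_i\|^4\lesssim1$. Let $V$ be the span of the rows of $U$ and $W$. Then $\E\|(\Delta P-FUP)P_V\|_F^2\lesssim r/n_2\lesssim r^{-3}$.

The components of the $x_i$ outside $V$ are independent of the $b_i$. Given the $b_i$, the matrix $\Delta(I-P_V)$ thus has the law of $n_2^{-1/2}B^{1/2}$ times a standard Gaussian matrix with $r$ rows in $V^\perp$. Here $B=n_2^{-1}\sum_ib_ib_i^\sT$ has norm at most $C/r+O_\P(n_2^{-1/2})$. So this part has norm $O_\P(\sqrt{d/(n_2r)})=O_\P(r^{-3/2})$. Altogether,
\[
\|UP-F^{-1}\Delta P\|_\op=O_\P(r^{-1/2}).
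\]

\emph{The final head.} The rows of $UW^\sT W$ and of $F^{-1}\Delta P$ lie in the row space of $W_+$. Hence $\|U(I-W_+^\sT W_+)\|_\op=O_\P(r^{-1/2})$. The Gaussian Poincar\'e inequality gives
\[
\big\|f^*-\E[f^*\mid W_+x]\big\|_{L^2}^2\le\|U(I-W_+^\sT W_+)\|_\op^2\,\|\nabla g\|_{L^2}^2=O_\P(1/r).
\]
The matrix $W_+$ has at most $2r$ rows. As for the first head, line 6 estimates $\E[f^*\mid W_+x]$ with mean squared error $O(r^p/n_2)=o(1/r)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:lower}

\subsection{Proof roadmap}

A learner can ignore samples, so we take $n=\lfloor(1-\epsilon)n_*\rfloor$. By Gram--Schmidt, we may assume that the forward queries $w_1,w_2,\dots$ are orthonormal, and that the backward queries are orthonormal too. By doubling $Q$, we may also assume that the final span $V$ of the forward queries contains every answer to a backward query. The \emph{transcript} consists of the labels, the random seed, and the queries with their answers. Put
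\[
\rho=r^{-1/2},\qquad q_t=\sum_{i\le t}(Uw_i)(Uw_i)^\sT\in\R^{r\times r}.
\]
We will show that w.h.p.\ $\tr q_t\le\rho$ for every $t$.

Fix $U$ and a matrix $0\prec q\prec I_r$. The \emph{$q$-stopped transcript} ends at the first forward query $w_t$ for which $q_t\prec q$ fails, if there is one. That query is recorded but not answered.

\begin{lemma}[Simulation]\label{lem:sim}
Let $H,\Xi\in\R^{n\times r}$ be independent standard Gaussian matrices, and let $Z=Hq^{1/2}+\Xi(I-q)^{1/2}$. Draw the labels from any Markov kernel applied to $Z$. There is a randomized procedure, the same for all kernels, with the following properties. It sees $H$ and the labels, and makes $Q$ adaptive measurements $\Xi^\sT v$ with orthonormal vectors $v$. Its output has the law of the $q$-stopped transcript when $X$ is standard Gaussian and the labels are drawn from that kernel applied to $XU^\sT$.
\end{lemma}

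\begin{lemma}[Adaptive measurements]\label{lem:meas}
Let the rows $\xi_i$ of $\Xi\in\R^{n\times r}$ be independent. Suppose $\xi_i$ has mean $\mu_i$ and a density $f_i\le B_i$ with respect to $\normal(0,I_r)$. Let $B\ge n\ge3$, and put $J=\sum_{i:B_i>B}\log B_i$. A deterministic procedure makes $Q$ adaptive measurements $\Xi^\sT v$ with orthonormal vectors $v$. Let $R$ be the likelihood ratio of its observations against a standard Gaussian $\Xi$. Then, for every $u>0$, with probability at least $1-e^{-u}$,
\[
\log R\le\tfrac12\Big(\big(\textstyle\sum_i\|\mu_i\|^2\big)^{1/2}+D\Big)^2+D^2,\qquad D^2=C\log B\,(Qr\log B+J+u).
\]
\end{lemma}

\begin{lemma}[One sample]\label{lem:side}
Fix a good link and suppose $\tr q\le2\rho$. Let $z=q^{1/2}\eta+(I-q)^{1/2}\xi$ with $\eta,\xi$ independent standard Gaussians, and let $y=g(z)+\sigma\varepsilon$. Write $\nu(y\mid\eta)$ for the conditional density of $y$, and put
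\[
L(\eta,y)=\frac{\nu(y\mid\eta)}{\nu_0(y)},\qquad \mu(\eta,y)=\E[\xi\mid\eta,y],\qquad B(\eta,y)=\frac{\|\varphi\|_\infty}{\nu(y\mid\eta)}.
\]
Given $(\eta,y)$, the density of $\xi$ with respect to $\normal(0,I_r)$ is at most $B(\eta,y)$. Moreover, uniformly in $q$ and $g$,
\[
\E L\le1+Cr^{-2.8},\qquad \E e^{\|\mu\|^2/6}\le\E B^{1/3}\le C,\qquad \E\|\mu\|^2\le\frac{\cI\tr q+o(\rho)}{r^2}.
\]
\end{lemma}

\subsection{Proof of the theorem}

Fix a good link. Let $\P_U$ be the law of the data given $U$. Let $\P_0$ be the law in which the labels are i.i.d.\ with density $\nu_0$ and independent of $X$. Put $u=4r^2\log r$. The bound on $Q$ and the condition $r^3=o(d)$ imply
\begin{equation}\label{eq:small}
(Qr+u)\log^2d=o(d\rho).
\end{equation}

\paragraph{Step 1: the likelihood ratio of the simulation.}
Fix $U$ and $q\succ0$ with $\tr q\le(1+2/r)\rho$. Run the procedure of Lemma~\ref{lem:sim} with the true labels and with the null labels. The likelihood ratio of everything it sees is $R\prod_iL_i$. Here $L_i,\mu_i,B_i$ are the quantities of Lemma~\ref{lem:side} for sample $i$. The factor $R$ is that of Lemma~\ref{lem:meas}, conditionally on $H$, the labels and the procedure's randomness. With the true labels, each of the next three bounds fails with probability at most $e^{-u}$.

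First, Markov's inequality gives
\[
\sum_i\log L_i\le Cnr^{-2.8}+u=o(d\rho).
\]

Second, put $\lambda=1/\log^2r$. Use $e^x\le1+xe^x$ and split at $\|\mu\|^2=60\log r$. Since $\E e^{\|\mu\|^2/6}\le C$,
\[
\E e^{\lambda\|\mu\|^2}\le1+\lambda\big(e^{60/\log r}\,\E\|\mu\|^2+Cr^{-5}\big).
\]
As $n\cI/r^2\le(1-\epsilon)d$, Chernoff's bound gives
\[
\sum_i\|\mu_i\|^2\le(1+o(1))\,n\E\|\mu\|^2+Cnr^{-5}+u/\lambda\le(1-\epsilon+o(1))\,d\rho .
\]

Third, take the cutoff $B=n^6$ in Lemma~\ref{lem:meas}. Then $\E e^{J/6}\le(1+\E B_1^{1/3}/n)^n\le C$, so $J\le6u+C$.

By \eqref{eq:small}, the quantity $D^2$ in Lemma~\ref{lem:meas} is then $o(d\rho)$. So the log-likelihood ratio is at most $(1-\epsilon+o(1))d\rho/2$, except with probability $4e^{-u}$. Every event $\mathcal E$ determined by the $q$-stopped transcript therefore satisfies
\begin{equation}\label{eq:change}
\P_U(\mathcal E)\le e^{(1-\epsilon+o(1))d\rho/2}\,\P_0(\mathcal E)+4e^{-u}.
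\end{equation}
This holds uniformly in $U$, $q$ and the good link.

\paragraph{Step 2: the overlap under the null.}
Under $\P_0$, the subspace $V$ is independent of $U$. Write $U=(GG^\sT)^{-1/2}G$, where $G\in\R^{r\times d}$ is standard Gaussian. Then $U$ is independent of $GG^\sT$, and $\|GP_V\|_F^2\ge s_{\min}(G)^2\|UP_V\|_F^2$. By (F5), $s_{\min}(G)^2\ge(1-o(1))d$ with probability at least $\frac12$. Since $Qr=o(d\rho)$,
\begin{equation}\label{eq:null}
\E_U\P_0\big(\|UP_V\|_F^2>\rho\big)\le2\,\P\big(\chi^2_{Qr}\ge(1-o(1))d\rho\big)\le e^{-(1-o(1))d\rho/2}.
\end{equation}

\paragraph{Step 3: a union bound over $q$.}
The set $\{q\succeq0:\tr q\le\rho\}$ contains a $\rho r^{-2}$-net in operator norm of size at most $(3r^2)^{r^2}\le e^{3u/4}$. Add $2\rho r^{-2}I$ to each of its points, and call the result $\mathcal N$. Every $q\in\mathcal N$ has $q\succ0$ and $\tr q\le(1+2/r)\rho$. Every $q'\succeq0$ with $\tr q'\le\rho$ satisfies $q'\prec q$ for some $q\in\mathcal N$.

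Let $\mathcal E_q$ be the event that $q_{t-1}\prec q$ and $\tr q_t>\rho$ for some $t$. For fixed $U$, it is determined by the $q$-stopped transcript, and it implies $\|UP_V\|_F^2>\rho$. Conversely, suppose $\|UP_V\|_F^2>\rho$. At the first $t$ with $\tr q_t>\rho$, we have $\tr q_{t-1}\le\rho$, so $\mathcal E_q$ holds for some $q\in\mathcal N$. By \eqref{eq:change}, \eqref{eq:null} and \eqref{eq:small},
\begin{equation}\label{eq:overlap}
\E_U\P_U\big(\|UP_V\|_F^2>\rho\big)\le e^{3u/4}\big(e^{-(\epsilon-o(1))d\rho/2}+4e^{-u}\big)\to0 .
\end{equation}

\paragraph{Step 4: from overlap to test error.}
Write $f_U(x)=g(Ux)$, and let $\mathcal H$ be the full transcript. Its likelihood ratio given $U$ is
\[
\E_0\Big[\prod_i\frac{\varphi(y_i-f_U(x_i))}{\nu_0(y_i)}\;\Big|\;\mathcal H\Big].
\]
Let $O$ be an orthogonal matrix that fixes $V$ pointwise. The subspace $V$ contains the backward answers. So (F4) shows that the null conditional law of $X$ given $\mathcal H$ is invariant under $X\mapsto XO^\sT$. Hence the likelihood, and with it the posterior of $U$, is invariant under $U\mapsto UO$.

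Now take $O$ uniform among such matrices. By Jensen's inequality and (F2),
\[
\big\|\E[f_U\mid\mathcal H,g]\big\|_{L^2}^2\le\E\big[\langle f_U,f_{UO}\rangle_{L^2}\mid\mathcal H,g\big]\le(\E_zg)^2+\|g\|_{L^2}^2\,\E\big[\|UOU^\sT\|_\op\mid\mathcal H,g\big].
\]
This step holds for every link, good or not. We always have $\|UOU^\sT\|_\op\le1$, and also
\[
\E_O\|UOU^\sT\|_\op\le\|UP_V\|_F^2+r/\sqrt{d-Q}.
\]
Moreover $\E(\E_zg)^2=\omega_0\to0$ and $\E\|g\|_{L^2}^4\le3$. So \eqref{eq:overlap} and Lemma~\ref{lem:good} give $\E\|\E[f_U\mid\mathcal H,g]\|_{L^2}^2\to0$. The posterior mean minimizes the expected test error, so
\[
\E\,\cR(\hat f)\ge\E\|f_U\|_{L^2}^2-\E\big\|\E[f_U\mid\mathcal H,g]\big\|_{L^2}^2=1-o(1).
\]
This proves Theorem~\ref{thm:main}(a). \qed

\subsection{Proof of supporting lemmas}

We use one elementary bound twice. If $\xi$ has mean $\mu$ and density at most $B$ with respect to $\normal(0,I_r)$, then
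\begin{equation}\label{eq:meanB}
\|\mu\|^2\le2\log B .
\end{equation}
Indeed, Jensen's inequality gives $\|\mu\|^2\le\log\E e^{\langle\mu,\xi\rangle}\le\log B+\|\mu\|^2/2$.

\begin{proof}[Proof of Lemma \ref{lem:sim}]
Take $U'\in\R^{r\times d}$ with orthonormal rows orthogonal to those of $U$, and put
\[
U_1=q^{1/2}U+(I-q)^{1/2}U',\qquad U_2=(I-q)^{1/2}U-q^{1/2}U'.
\]
The $2r$ rows of $U_1$ and $U_2$ are orthonormal, and $U=q^{1/2}U_1+(I-q)^{1/2}U_2$. Let $X'\in\R^{n\times d}$ be a standard Gaussian matrix with $X'U_1^\sT=H$ and $X'U_2^\sT=\Xi$, whose remaining part is sampled by the procedure. Then $X'U^\sT=Z$. For $w'\in\ker U_2$, the procedure can compute $X'w'$ without measuring $\Xi$.

\emph{Substitute queries.} As long as $q_t\prec q$, we can choose orthonormal vectors $w_1',\dots,w_t'\in\ker U_2$, one at a time, with $Uw_i'=Uw_i$. To see this, put $a_i=q^{-1/2}Uw_i$. Then $\sum_{i\le t}a_ia_i^\sT\prec I$, so the matrix $(\delta_{ij}-\langle a_i,a_j\rangle)_{i,j\le t}$ is positive definite. Its Cholesky factorization gives vectors $e_i\in\ker U_1\cap\ker U_2$ with this Gram matrix, where $e_i$ depends only on $a_1,\dots,a_i$. There is room for them because $Q\le d-2r$. Set $w_i'=U_1^\sT a_i+e_i$.

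\emph{The procedure.} It runs the learner and answers its queries as follows. Let $\Pi$ project onto the backward queries made so far, and let $o_i$ be the answer given to $w_i$.
\begin{itemize}
\item For a forward query $w_t$, the earlier backward answers determine $\Pi o_t$. Set $(I-\Pi)o_t=(I-\Pi)X'w_t'$.
\item For a backward query $v$, measure $\Xi^\sT v$ and compute $Z^\sT v$. Return a fresh standard Gaussian vector $\zeta\in\R^d$, conditioned on $U\zeta=Z^\sT v$ and on $\langle w_i,\zeta\rangle=\langle o_i,v\rangle$ for all earlier forward queries $w_i$.
\end{itemize}
At the end it makes arbitrary further measurements, to bring the total to $Q$.

\emph{Correctness.} Condition on $Z$, the labels and the transcript so far. In the real experiment, where $Z=XU^\sT$, apply (F4) with the rows of $U$ as initial forward queries. The answer to a backward query then has exactly the law specified above.

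For a forward query, write $w_t=U^\sT c_0+\sum_{i<t}c_iw_i+w^\circ$, with $w^\circ$ orthogonal to the rows of $U$ and to the earlier $w_i$. By (F4), the real answer satisfies
\begin{equation}\label{eq:fw}
(I-\Pi)o_t=(I-\Pi)\Big(Zc_0+\sum_{i<t}c_io_i+\|w^\circ\|\,\xi\Big),
\end{equation}
where $\xi\sim\normal(0,I_n)$ is fresh.

Replacing each $w_i$ by $w_i'$ preserves all inner products among these vectors and the rows of $U$. So $w_t'$ has the same decomposition, with the same coefficients and a remainder of the same norm. The simulated transcript has so far depended on $X'$ only through $Z$ and the products $X'w_i'$ with $i<t$. By (F4) applied to $X'$,
\[
X'w_t'=Zc_0+\sum_{i<t}c_iX'w_i'+\|w^\circ\|\,\xi
\]
with $\xi$ fresh. The range of $\Pi$ only grows, so $(I-\Pi)X'w_i'=(I-\Pi)o_i$ for $i<t$. Thus \eqref{eq:fw} holds in the simulation too, and the lemma follows by induction on the queries.
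\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:meas}]
Replace $f_i$ by $1$ whenever $B_i>B$. The original probabilities and the original $R$ are at most $e^J$ times the new ones, and $\sum_i\|\mu_i\|^2$ does not increase. It therefore suffices to treat the case where $f_i\le B$ for all $i$, with $u+J$ in place of $u$.

Each one-dimensional marginal of $\xi_i$ then has tail at most $\min(1,2Be^{-t^2/2})$. So it is sub-Gaussian with norm $O(\sqrt{\log B})$. Let $\gamma$ denote the standard Gaussian density. For $\lambda\in\R^r$, the function $F_{i,\lambda}(\xi)=f_i(\xi)\gamma(\xi)e^{\langle\lambda,\xi-\mu_i\rangle}$ satisfies
\begin{equation}\label{eq:tilt}
\int F_{i,\lambda}\le e^{\kappa\|\lambda\|^2},\qquad \sup F_{i,\lambda}\le(2\pi)^{-r/2}B^2e^{\kappa\|\lambda\|^2},
\end{equation}
where $\kappa=C\log B\ge1$. The second bound uses \eqref{eq:meanB}.

Let $b\in\R^{Q\times r}$ list the observations. Let $G=G(b)\in\R^{n\times Q}$ list the measurement vectors, and let $\mu\in\R^{n\times r}$ have rows $\mu_i$. When $\Xi$ is standard Gaussian, (F4) shows that $b$ is standard Gaussian, and that $\Xi$ given $b$ is standard Gaussian conditioned on $G^\sT\Xi=b$. Hence the true density $R(b)\gamma(b)$ of $b$ is the integral of $\prod_if_i\gamma$ over the affine space $\{G^\sT\Xi=b\}$.

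Put $e=b-G^\sT\mu$, and let $\lambda_i$ be the rows of $Ge/(2\kappa)$. Then $\sum_i\|\lambda_i\|^2=\|e\|_F^2/(4\kappa^2)$, and on this affine space
\[
\prod_if_i(\xi_i)\gamma(\xi_i)=\exp\Big(-\frac{\|e\|_F^2}{2\kappa}\Big)\prod_iF_{i,\lambda_i}(\xi_i).
\]
By the Cauchy--Binet formula, some set $S$ of $Q$ rows has $|\det G_S|\ge n^{-Q/2}$. Parametrize the affine space by the rows of $\Xi$ outside $S$. The Jacobian is $|\det G_S|^{-r}\le n^{Qr/2}$. Use the supremum bound in \eqref{eq:tilt} on $S$ and the integral bound off $S$. This gives
\begin{equation}\label{eq:dens}
R(b)\gamma(b)\le(2\pi)^{-Qr/2}B^{3Qr}\exp\Big(-\frac{\|e\|_F^2}{4\kappa}\Big).
\end{equation}

Each column of $G$ depends only on earlier rows of $b$, so the map $b\mapsto e$ preserves Lebesgue measure. Integrating \eqref{eq:dens} gives $\E\exp(\|e\|_F^2/(8\kappa))\le B^{3Qr}(4\kappa)^{Qr/2}$. So $\|e\|_F\le D$ except with probability $e^{-u-J}$. Finally, \eqref{eq:dens} also gives $\log R\le\frac12\|b\|_F^2+3Qr\log B$, and $\|b\|_F\le\|\mu\|_F+\|e\|_F$.
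\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:side}]
The conditional density of $\xi$ is $\varphi(y-g(z))/\nu(y\mid\eta)\le B$. So \eqref{eq:meanB} gives $e^{\|\mu\|^2/6}\le B^{1/3}$. By H\"older's inequality,
\[
\E B^{1/3}\lesssim\E_\eta\int\nu(y\mid\eta)^{2/3}dy\le\big(1+\E y^2\big)^{2/3}\Big(\int\frac{dy}{(1+y^2)^2}\Big)^{1/3}\le C .
\]

Let $\E_0$ denote expectation when $\eta\sim\normal(0,I_r)$ and $y\sim\nu_0$ are independent. Then $\E[\,\cdot\,]=\E_0[L\,\cdot\,]$. By (F2), $\nu(y\mid\eta)=\sum_j\langle(q^{1/2})^{\otimes j}t_j(y),\He_j(\eta)\rangle$. Expanding in an eigenbasis of $q$ shows that, for any tensor $t$ of order $j\ge1$,
\[
\|(q^{1/2})^{\otimes j}t\|_F^2\le(\tr q)^j\|t\|_\op^2,\qquad \|(I\otimes(q^{1/2})^{\otimes(j-1)})t\|_F^2\le(\tr q)^{j-1}\|t\|_\op^2 .
\]
The first inequality, Lemma~\ref{lem:good} and $\tr q\le2r^{-1/2}$ give
\begin{equation}\label{eq:chi}
\E L-1=\E_0(L-1)^2\le\sum_{j\ge0}(\tr q)^j\Lambda_j\lesssim r^{-2.8}.
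\end{equation}
Gaussian integration by parts in $\xi$ gives $\nu(y\mid\eta)\,\mu=(I-q)^{1/2}\,\E_\xi\nabla_z[\varphi(y-g(z))]$. By (F2), the second inequality and Lemma~\ref{lem:good},
\begin{equation}\label{eq:mu}
\E_0[L^2\|\mu\|^2]\le\sum_{j\ge1}j(\tr q)^{j-1}\Lambda_j\le\frac{(\cI+o(1))\tr q}{r^2}+O(r^{-2.8}).
\end{equation}

It remains to remove one factor of $L$. Let $\mathcal A=\{L<1-r^{-0.05}\}$. Then $\E[\|\mu\|^2\mathbf 1_{\mathcal A^c}]$ is at most $1+o(1)$ times the left side of \eqref{eq:mu}. Since $L<1$ on $\mathcal A$, Chebyshev's inequality and \eqref{eq:chi} give $\P(\mathcal A)\le\P_0(\mathcal A)\lesssim r^{-2.7}$. All moments of $\|\mu\|$ are bounded, so H\"older's inequality gives $\E[\|\mu\|^2\mathbf 1_{\mathcal A}]\lesssim r^{-2.6}$. Both error terms are $o(\rho/r^2)$, because $\rho/r^2=r^{-2.5}$.
\end{proof}

\section{Proof of Proposition \ref{prop:it}}

Consider the class of functions $h(Wx)$, where $W\in\R^{r\times d}$ has orthonormal rows and $h$ has degree at most $p$ and norm at most $2$. W.h.p.\ it contains $f^*$. By (F2),
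\[
\|h(Wx)-h(W'x)\|_{L^2}^2\le2p\,\|h\|_{L^2}^2\,\|W-W'\|_\op .
\]
The polynomial $h$ has $\binom{r+p}p=O(dr)$ coefficients. For fixed $\delta>0$, the class therefore has a $\delta$-net in $L^2$ of size $e^{C_\delta dr}$.

Condition on $f^*$ in the class. For each $f$ in the net, $(y-f(x))^2$ has mean $\cR(f)+\sigma^2$, and its variance is bounded by (F1). Split the sample into blocks of size $C/\delta^2$. The median of the block means estimates this mean within $\delta$, except with probability $e^{-c\delta^2n}$. Since $n\gg dr$, all these estimates are accurate w.h.p. The member of the net with the smallest estimate then has test error at most $\delta^2+2\delta$. Let $\delta\to0$ slowly. \qed

\section{Technical background}\label{app:background}

\begin{enumerate}
\item[(F1)] A polynomial $P$ of degree $j$ satisfies $\|P\|_{L^k}\le(k-1)^{j/2}\|P\|_{L^2}$ for $k\ge2$. It also satisfies $\|\nabla P\|_{L^2}^2\le j\|P\|_{L^2}^2$.

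\item[(F2)] Let $\eta$ and $z$ be jointly Gaussian standard vectors with $\E[\eta z^\sT]=\Gamma$, and let $S$ be a symmetric tensor of order $j$. Then $\E[\langle S,\He_j(z)\rangle\mid\eta]=\langle\Gamma^{\otimes j}S,\He_j(\eta)\rangle$. Also $\nabla\langle S,\He_j(z)\rangle=\sqrt j\,S[\,\cdot\,,\He_{j-1}(z)]$.

\item[(F3)] (Pisier \cite{Pis}.) Let $A,A'$ be independent standard Gaussian vectors, and let $F$ be a Lipschitz $C^1$ map into a finite-dimensional normed space. Then $\E\|F(A)-\E F(A)\|^2\le\frac{\pi^2}4\E\|DF(A)A'\|^2$.

\item[(F4)] (Gaussian conditioning, as in \cite{BM}.) Let a standard Gaussian matrix $X$ be queried adaptively. Let $P$ and $\Pi$ project onto the forward and backward queries so far. Given the queries and answers, $XP$ and $\Pi X$ are determined, and $(I-\Pi)X(I-P)$ has the law of $(I-\Pi)\tilde X(I-P)$ for a fresh standard Gaussian matrix $\tilde X$.

\item[(F5)] A GOE matrix with off-diagonal variance $1/d$ has norm $2+o_\P(1)$. Its spectral distribution converges in probability to the semicircle law on $[-2,2]$ \cite{AGZ}. If $r=o(d)$, all singular values of a standard Gaussian $r\times d$ matrix are $(1+o_\P(1))\sqrt d$ \cite{Ver}. A standard Gaussian $r\times r$ matrix has $s_{\min}\le t/\sqrt r$ with probability $O(t)$ \cite{Ede}.

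\item[(F6)] For $n\ge d$ i.i.d.\ vectors in $\R^d$ with bounded sub-Gaussian norm, the empirical second moment matrix is within $C\sqrt{d/n}$ of its mean in operator norm, except with probability $2e^{-d}$ \cite{Ver}.
\end{enumerate}

\end{document}
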